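# Samples for Bits: The Minimax Rate of Generic Feature Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generic features are learnt from unlabelled data before any task is known, and should serve every task nearly as well as the raw data. We determine how good they can be when the tasks are smooth. For data in the unit ball of $\mathbb R^d$, $d\ge3$, and tasks of Hölder smoothness $\beta\in[1,2]$, the minimax excess Bayes risk of $N$-valued features learnt from $n$ samples is of order
$$N^{-1/d}\min(N,n)^{-(\beta-1)/d}.$$
The constants are absolute, and nothing is assumed about the distribution of the data. Each doubling of the sample therefore saves $\beta-1$ bits of representation, until $n=N$. One learner attains the rate for every $\beta$. Minimizing reconstruction error does not.

## 1 Introduction

What is unlabelled data worth to a feature learner? Van Rooyen and Williamson (2014) proved that features preserve the Bayes risk of all learning problems exactly when the data can be reconstructed from them. This leaves little room for compression, and they closed by asking for a theory in which the experiments and losses are restricted. Their later paper (2015) treats Lipschitz problems, where the answer is again reconstruction. Both characterizations take the distribution of the data as known.

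We restrict the problems by smoothness, and give the learner only a sample:
$$x_1,\dots,x_n\ \xrightarrow{\ \text{learner}\ }\ \phi,\qquad\qquad X\ \xrightarrow{\ \phi\ }\ \{1,\dots,N\}\ \xrightarrow{\ \text{decision rule}\ }\ A .$$
The task is chosen after $\phi$, in the least favourable way. We find the minimax loss in this game, jointly in $N$, $n$, the dimension and the smoothness (theorem 1).

The answer changes at Lipschitz smoothness. Up to that point a fixed net is minimax optimal, and the sample does not improve the rate. Beyond it the sample improves the rate polynomially, with no cluster, manifold or margin assumption. For tasks with Lipschitz gradients it halves the leading term in the number of bits.

The upper bound rests on a replacement for reconstruction error (theorem 2), which can be driven down using a sample (theorem 3). The matching lower bound (theorem 4) holds even if the decision rule knows the distribution of the data exactly.

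## 2 Smooth Learning Problems

Let $B$ be the closed Euclidean unit ball of $\mathbb R^d$. The letters $c,C$ denote positive absolute constants, whose values may change between occurrences. The data space is a finite set $X\subset B$, and the sets $\Theta,A,Z$ are also finite. No bound depends on $|X|$, so rounding to a fine net extends theorem 1 to arbitrary distributions on $B$.

We write $\rightsquigarrow$ for a Markov kernel. A *learning problem* consists of a prior $\pi$ on a set of hypotheses $\Theta$, an experiment $T:\Theta\rightsquigarrow X$, a set of actions $A$ and a loss $L:\Theta\times A\to\mathbb R$. Its *marginal* is $\mu=T(\pi)$. The *conditional risk* of an action $a$ is
$$\ell_a(x)=\mathbb E[L(\theta,a)\mid x].$$

**Definition 1 (Smoothness).** For $0<\beta\le1$, a function $\ell:B\to\mathbb R$ is $\beta$-smooth if $|\ell(x)-\ell(y)|\le|x-y|^\beta$. For $1<\beta\le2$, it is $\beta$-smooth if
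$$|\nabla\ell(x)|\le1,\qquad|\nabla\ell(x)-\nabla\ell(y)|\le|x-y|^{\beta-1}.$$
A learning problem is $\beta$-smooth if every $\ell_a$ agrees with a $\beta$-smooth function on the support of $\mu$.

The numbers of hypotheses and actions are unrestricted. The function $\min_a\ell_a$ may have kinks along the decision boundaries, and the learner is not told where these lie.

### 2.1 Examples

**Example 1 (Smooth Experiments).** Suppose the posterior, as a map from $B$ to $\mathbb R^\Theta$ with the $l_1$ norm, satisfies the inequalities of definition 1. Then every loss with $\|L\|_\infty\le1$ gives a $\beta$-smooth problem.

**Example 2 (Reconstruction).** Take $\Theta=X$, $T=\mathrm{id}_X$, a finite set $A\subset B$, and $L(x,a)=|x-a|^\beta/4$. This problem is $\beta$-smooth for every marginal. For $\beta\le1$ use the triangle inequality. For $\beta>1$ use the standard inequality $\big||x|^{\beta-2}x-|y|^{\beta-2}y\big|\le2|x-y|^{\beta-1}$.

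## 3 Feature Learning from a Sample

A feature map is a kernel $\phi:X\rightsquigarrow Z$. Its *feature gap* is the increase in Bayes risk caused by observing $z\sim\phi(x)$ in place of $x$:
$$\Delta\mathcal V_L(\pi,\phi,T)=\min_{a:Z\to A}\ \mathbb E_{x\sim\mu}\mathbb E_{z\sim\phi(x)}\Big[\ell_{a(z)}(x)-\min_{a'}\ell_{a'}(x)\Big].$$
We call the bracketed quantity the *regret*.

**Definition 2 (Quality).** The quality $q_\beta(\mu,\phi)$ is the supremum of the feature gap over all $\beta$-smooth problems with marginal $\mu$. Smaller is better.

A *learner* knows $X$ and receives $n$ independent draws from an unknown $\mu$. It may randomize, and it returns a feature map $\hat\phi$ with at most $N$ values. The minimax quality is
$$Q_\beta(N,n)=\sup_{X}\ \inf_{\text{learners}}\ \sup_\mu\ \mathbb E\,q_\beta(\mu,\hat\phi).$$
The supremum over problems is inside the expectation, so the map that is returned must serve all of them at once.

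**Theorem 1.** *Let $d\ge3$ and $N,n\ge1$. Up to absolute constant factors,*
$$Q_\beta(N,n)\asymp\begin{cases}N^{-\beta/d},&0<\beta\le1,\\[2pt] N^{-1/d}\min(N,n)^{-(\beta-1)/d},&1\le\beta\le2.\end{cases}$$
*A single learner, which does not depend on $\beta$, attains all the upper bounds.*

**Samples and Bits.** For $1\le\beta\le2$, the number of bits needed to reach quality $\delta\le1$ is therefore
$$\max\Big\{d\log_2\frac1\delta-(\beta-1)\log_2n,\ \ \frac d\beta\log_2\frac1\delta\Big\}\ \pm\ O(d).$$
The uncertainty is a constant number of bits per coordinate.

**More Smoothness.** The lower bounds use only the problems of example 2. When $\beta=2$, subtracting $|x|^2/4$ from the loss changes no regret and makes every $\ell_a$ affine. Bounding derivatives of order greater than two thus cannot improve the rate.

## 4 Second Differences and Risk

Let $\mathcal F$ be the set of convex 1-Lipschitz functions $f:\mathbb R^d\to\mathbb R$ with $f(0)=0$, and put
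$$D_f(x,v)=f(x+v)+f(x-v)-2f(x).$$
This is linear in $f$. For convex $f$ it is an even convex function of $v$ that vanishes at $0$. Hence
$$0\le D_f(x,tv)\le tD_f(x,v)\quad\text{for }0\le t\le1 .$$
For $f\in\mathcal F$ we also have $D_f(x,v)\le2|v|$.

Our features replace $x$ by a codeword $y\in X$. Say that $\phi:X\rightsquigarrow X$ has *radius* $\eta$ if $|y-x|\le\eta$ whenever $\phi(x)$ gives $y$ positive probability. For such a map define
$$\Gamma_\eta(\mu,\phi)=\sup_{f\in\mathcal F}\ \mathbb E_{x\sim\mu}\mathbb E_{y\sim\phi(x)}\,D_f\Big(x,\frac{y-x}\eta\Big).$$
A quadratic $f$ measures squared reconstruction error. Other choices of $f$ detect errors that accumulate across a possible decision boundary.

**Theorem 2.** *If $\phi$ has radius $\eta\le1/2$, then for every $\mu$ and every $0<\beta\le2$,*
$$q_\beta(\mu,\phi)\le28\,\eta^{\min(\beta,1)}\,\Gamma_\eta(\mu,\phi)^{\beta/2}.$$

The proof is in the appendix. The decision rule it uses plays the best action for the codeword, and needs no knowledge of $\mu$.

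## 5 Analysis of Generic Feature Learning via Second Differences

The next theorem has two parameters. Decreasing $\epsilon$ costs samples and codewords, while decreasing $\eta$ costs only codewords.

**Theorem 3.** *There is an absolute constant $C_0\ge1$ with the following property. Let $d\ge3$, $\epsilon\in\{1,\frac14,\frac1{16},\dots\}$ and $0<\eta\le1$. Some learner uses at most $(C_0/\sqrt\epsilon)^d$ samples, and none if $\epsilon=1$, and returns a map $\hat\phi$ of radius $\eta$ with at most $(C_0/(\eta\sqrt\epsilon))^d$ values such that*
$$\mathbb E\,\Gamma_\eta(\mu,\hat\phi)\le C\epsilon\qquad\text{for every }\mu .$$

The learner maintains weights on a tree of convex functions. Before each sample it builds a codebook for their weighted average. It then raises the weights of the functions that this codebook serves badly at the sample. The mixture of all the codebooks is good for every $f$, but has too many values. A random selection of $C^d$ of them suffices for most of $X$, and the procedure is repeated on the remainder.

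**Theorem 4.** *Let $d\ge3$.*

1. *For every $N$ there are $X$ and $\mu$ such that every $N$-valued $\phi$ has $q_\beta(\mu,\phi)\ge cN^{-\beta/d}$ for all $0<\beta\le2$.*
2. *If $1\le n\le N$ and $1\le\beta\le2$, then $Q_\beta(N,n)\ge cN^{-1/d}n^{-(\beta-1)/d}$.*

Both theorems are proved in the appendix.

**Proof of theorem 1.** Theorem 4 gives the lower bounds. Every feature map has quality at most $4$, so for the upper bounds we may assume $N^{1/d}\ge2C_0$. Put $m=\min(N,n)$. Take the smallest admissible $\epsilon$ with $\sqrt\epsilon\ge\min(1,2C_0m^{-1/d})$, and let $\eta=C_0N^{-1/d}/\sqrt\epsilon$. Then $\eta\le1/2$ and $\sqrt\epsilon\le4C_0m^{-1/d}$. The learner of theorem 3 uses at most $n$ samples and $N$ values. By theorem 2 and Jensen's inequality,
$$\mathbb E\,q_\beta(\mu,\hat\phi)\le C\eta^{\min(\beta,1)}\epsilon^{\beta/2}.$$
Since $\eta\sqrt\epsilon=C_0N^{-1/d}$, this is the stated bound in both ranges of $\beta$. ∎

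### 5.1 Relation to Other Work

**Reconstruction.** Van Rooyen and Williamson (2015, theorem 5) show that features are good for all problems with Lipschitz regret exactly when they permit reconstruction in the underlying metric. The case $\beta\le1$ of theorem 1 is essentially that result combined with a volume estimate. Our contribution is the range $\beta>1$, and in particular the dependence on $n$.

**Universal Features.** Hu et al. (2026) build representations for binary task classes from an unlabelled sample, by two constructions that trade length against sample size. That analysis is in terms of the VC dimension and its dual, which are unbounded for the Bayes rules of smooth problems. Dubois et al. (2021) find the bit rate needed for all tasks with a prescribed invariance.

**Quantization.** Second order rates are familiar when the distribution is known. Kartowsky and Tal (2017) show that reducing a channel with $k$ inputs to $N$ outputs loses $O(N^{-2/(k-1)})$ in mutual information. Lemaire, Montes and Pagès (2019) obtain second order cubature bounds for Lipschitz convex functions under regular densities on the line. Theorem 1 says how many samples are needed to reach such a rate for all smooth tasks and an arbitrary distribution, and what is possible with fewer.

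**Semi-supervised Learning.** Without restrictions on the distribution, unlabelled data does not improve minimax classification rates in the number of labels; see Göpfert et al. (2019). Theorem 1 shows that it does improve the minimax rate in the size of the representation.

### 5.2 Autoencoders can Miss the Optimal Rate

The $N$-valued autoencoder with squared error is $N$-means clustering. It can be suboptimal even when it is solved exactly on the true distribution.

Choose $N\ge2$ points $a_i\in B/2$ with last coordinate $0$, at mutual distance at least $r=N^{-1/(d-1)}/2$. Let $\mu$ be uniform on the $2N$ points $a_i\pm(r/4)e_d$. A cluster of $s$ of these points has total squared error
$$\frac1s\sum_{\{x,x'\}}|x-x'|^2\ge(s-1)\frac{r^2}8,$$
with equality only for singletons and for the pairs $a_i\pm(r/4)e_d$. So the unique optimal clustering merges each pair.

For the two actions with risks $\pm\langle x,e_d\rangle$, its feature gap is $N^{-1/(d-1)}/8$. When $\beta>d/(d-1)$ this is polynomially worse than the rate $N^{-\beta/d}$, which our learner reaches from $N$ samples.

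## 6 Concluding Remarks and Future Work

For smooth problems, unlabelled samples and bits of representation can be exchanged at a rate fixed by the smoothness, and reconstruction error is not a sufficient guide to making the exchange.

Two questions remain. Our upper bound sums two geometric series that converge only for $d\ge3$, and we do not determine the rate in dimensions one and two. Our learner is also inefficient, since its tree may have size exponential in the sample. A practical method for minimizing $\Gamma_\eta$, perhaps an autoencoder trained against a convex adversary, would be of interest.

## Appendix

### A.1 Standard Facts

Write $\omega=\operatorname{vol}B$, and let $K^\circ=\{u:\langle u,v\rangle\le1\text{ for all }v\in K\}$.

**Packing and covering.** By comparison of volumes, $B/2$ contains $m$ points at mutual distance at least $m^{-1/d}/2$. For $\eta\le1$, every subset of $B$ contains an $\eta$-net of itself with at most $(3/\eta)^d$ points. The unit ball of a normed space of dimension at most $d$ has a $\frac12$-net with at most $5^d$ points.

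**Volume inequalities** (see Schneider, 2014). Let $K\subset\mathbb R^d$ be a convex body.

- Rogers–Shephard: $\operatorname{vol}(K-K)\le4^d\operatorname{vol}K$.
- Blaschke–Santaló: some interior point $s$ has $\operatorname{vol}K\cdot\operatorname{vol}(K-s)^\circ\le\omega^2$.
- Bourgain and Milman (1987): if $K=-K$, then $\operatorname{vol}K\cdot\operatorname{vol}K^\circ\ge c^d\omega^2$.

**Nets for polyhedra.** Intersections of at most $s$ halfspaces of $\mathbb R^d$ have VC dimension at most $Cds\log(3s)$ (Blumer et al., 1989). For a family of VC dimension $V\ge1$, with probability at least $4/5$ a sample of $CV$ independent points meets every member of measure at least $1/2$ (Haussler and Welzl, 1987).

### A.2 Proof of Theorem 2

Write $\Gamma=\Gamma_\eta(\mu,\phi)$ and $v=(y-x)/\eta$, so that $|v|\le1$ and $\Gamma\le2$. The function equal to $|z|^2/4$ on $2B$ and to $|z|-1$ elsewhere belongs to $\mathcal F$. Testing with it gives
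$$\mathbb E|v|^2\le2\Gamma.\tag{1}$$
If $\Gamma=0$ then $y=x$ almost surely and the gap is zero, so assume $\Gamma>0$.

Fix a $\beta$-smooth problem, and extend each $\ell_a$ smoothly to $B$. Put $u_a=-\ell_a$ and $u=\max_au_a$, and let $a(x)$ attain the maximum at $x$. On seeing $y$ we play $a(y)$. For $\beta\le1$ the regret is at most $2|x-y|^\beta$, and the claim follows from (1).

Now let $\beta>1$, and put $p_x=\nabla u_{a(x)}(x)$. Taylor's formula gives
$$u(z)\ge u_{a(x)}(z)\ge u(x)+\langle p_x,z-x\rangle-|z-x|^\beta.\tag{2}$$
Applying this from $y$ to $x$ and from $x$ to $y$ bounds the regret:
$$u(x)-u_{a(y)}(x)\le\langle p_y-p_x,y-x\rangle+2|y-x|^\beta.\tag{3}$$

Let $\sigma=\sqrt{\Gamma/2}\le1$ and $\lambda=\sigma^{\beta-2}\ge1$. Then $t^\beta\le\sigma^\beta+\lambda t^2$ for all $t\ge0$. Define
$$s_x=p_x+2\lambda x,\qquad g_x(z)=u(x)+\lambda|x|^2+\langle s_x,z-x\rangle,\qquad g=\max_{x\in X}g_x.$$
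The function $g$ is convex and $3\lambda$-Lipschitz. For $x,z\in X$, (2) gives
$$g_x(z)\le u(z)+\lambda|z|^2+|z-x|^\beta-\lambda|z-x|^2\le g_z(z)+\sigma^\beta.$$
Thus $g(z)\le g_z(z)+\sigma^\beta$, and so
$$g(w)\ge g(z)+\langle s_z,w-z\rangle-\sigma^\beta\qquad(z\in X,\ w\in\mathbb R^d).$$
Adding the three cases $(z,w)=(y,x+v)$, $(x,y)$ and $(x,x-v)$ yields
$$D_g(x,v)\ge(1-\eta)\langle s_y-s_x,v\rangle-3\sigma^\beta.$$
Also $\langle p_y-p_x,v\rangle\le\langle s_y-s_x,v\rangle$. Since $\eta\le1/2$, the right side of (3) is at most
$$2\eta\big(D_g(x,v)+3\sigma^\beta\big)+2\eta\big(\sigma^\beta+\lambda|v|^2\big).$$
By (1) and $\mathbb E D_g\le3\lambda\Gamma$, its expectation is at most $\eta(8\sigma^\beta+10\lambda\Gamma)=28\eta\sigma^\beta$. ∎

### A.3 Codebooks for One Convex Function

The first lemma is a version for functions of the economical coverings by Macbeath regions of Bárány and Larman (1988) and Arya, da Fonseca and Mount (2023). The use of volume products to get constants of the form $C^d$ follows the latter paper and Naszódi, Nazarov and Ryabogin (2020). We give a direct proof of the form we need.

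**Lemma 1.** *Let $\psi\in\mathcal F$, $\epsilon,\eta\in(0,1]$ and $E\subset B$. There is a map $y:E\to E$ with at most $(C/(\eta\sqrt\epsilon))^d$ values such that, for every $x\in E$, the vector $v=(y(x)-x)/\eta$ satisfies*
$$|v|\le2,\qquad D_\psi(x,v)\le\epsilon,\qquad D_\psi(y(x),v)\le\epsilon.$$

**Proof.** Let $g=\psi+\epsilon|\cdot|$, which is convex and 2-Lipschitz, and put
$$M(x)=\{v:D_g(x,v)\le\epsilon\}.$$
This is a symmetric convex body. Since $D_g(x,v)\ge2\epsilon(|v|-|x|)$, it lies in $(|x|+\frac12)B$.

*Nearby bodies are comparable.* Fix $x$. Subtracting a supporting affine function leaves $D_g$ unchanged, so in this step we may suppose $g\ge0=g(x)$. Then $0\le g\le\epsilon$ on $x+M(x)$. For $w,v\in M(x)/2$ it follows that $D_g(x+w,v)\le2\epsilon$, whence $M(x)\subset4M(x+w)$. If $w\in M(x)/8$, then $-w\in M(x+w)/2$, and the same argument applies with the two points exchanged. Therefore
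$$\tfrac14M(x)\subset M(x+w)\subset4M(x)\qquad\text{for }w\in M(x)/8.\tag{4}$$

*The bodies are large on average.* Consider the compact convex set
$$P(x)=\{u:g(z)\ge g(x)+\langle u,z-x\rangle-\epsilon\text{ for all }z\}\subset2B.$$
Let $v$ lie on the boundary of $M(x)$. Choose $b$ so that the convex function $\gamma(t)=g(x+tv)-g(x)-bt$ has $\gamma(\pm1)=\epsilon/2$. As $\gamma(0)=0$, convexity gives $\gamma(t)\ge|t|\epsilon/2$ for $|t|\ge1$, and $\gamma(t)\ge-|t|\epsilon/2$ for $|t|\le1$. So both functions $\pm t\epsilon/2-\epsilon$ lie below $\gamma$.

By the Hahn–Banach theorem, the corresponding affine minorants of $g$ on the line extend to $\mathbb R^d$. Their slopes $u_\pm$ belong to $P(x)$ and satisfy $\langle u_+-u_-,v\rangle=\epsilon$. Comparing support functions gives $\epsilon M(x)^\circ\subset P(x)-P(x)$. The Bourgain–Milman and Rogers–Shephard inequalities now give
$$\frac1{\operatorname{vol}M(x)}\le\Big(\frac C\epsilon\Big)^d\frac{\operatorname{vol}P(x)}{\omega^2}.\tag{5}$$

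Let $S(u)=\{z\in2B:u\in P(z)\}$. If $u,u'\in P(x)$ and $z\in S(u)$, adding the inequalities that express $u'\in P(x)$ and $u\in P(z)$ gives $\langle u'-u,z-x\rangle\le2\epsilon$. Hence
$$S(u)-x\subset2\epsilon(P(x)-u)^\circ.$$
Let $s$ be the point of $P(x)$ given by the Blaschke–Santaló inequality. For $u\in(s+P(x))/2$ we have $P(x)-u\supset(P(x)-s)/2$, so $\operatorname{vol}S(u)\le(4\epsilon)^d\omega^2/\operatorname{vol}P(x)$. Consequently
$$\int_{P(x)}\frac{du}{\operatorname{vol}S(u)}\ge\frac{(\operatorname{vol}P(x))^2}{(8\epsilon)^d\omega^2}.$$
By Tonelli's theorem, the integral of the left side over $x\in2B$ is at most $\operatorname{vol}(2B)=2^d\omega$. The Cauchy–Schwarz inequality gives $\int_{2B}\operatorname{vol}P(x)\,dx\le(32\epsilon)^{d/2}\omega^2$. With (5), this yields
$$\int_{2B}\frac{dx}{\operatorname{vol}M(x)}\le\Big(\frac C{\sqrt\epsilon}\Big)^d.\tag{6}$$

*Packing.* Let $\kappa=\eta/17$. The sets $x+\kappa M(x)$, $x\in E$, lie in $2B$. By (4), each contributes at least $(\kappa/4)^d$ to the integral (6). A maximal disjoint family of them therefore has at most $(C/(\eta\sqrt\epsilon))^d$ members.

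For $x\in E$, the set $x+\kappa M(x)$ meets a member $y+\kappa M(y)$, and we put $y(x)=y$. Applying (4) at a common point shows that each of $M(x)$ and $M(y)$ lies in 16 times the other. Thus
$$y-x\in\kappa M(x)+\kappa M(y)\subset\eta M(x)\cap\eta M(y).$$
Since $D_\psi\le D_g$, the lemma follows. ∎

The next lemma is the entropy bound of Bronshtein (1976), in nested form and with an absolute constant. Put $\delta_j=8\cdot2^{-j}$.

**Lemma 2.** *There are successively finer partitions $\mathcal T_0=\{\mathcal F\},\mathcal T_1,\dots$ of $\mathcal F$ such that each cell of $\mathcal T_j$ has diameter at most $\delta_j$ in the supremum norm on $3B$, and $\log|\mathcal T_j|\le(C/\delta_j)^{d/2}$.*

**Proof.** Identify $f$ with $x\mapsto\min_{z\in3B}(f(z)+|x-z|)$. This function lies in $\mathcal F$ and equals $f$ on $3B$. For such functions the supremum distances on $3B$ and on $\mathbb R^d$ coincide. The diameter of $\mathcal F$ is at most $6$.

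Take a cell of diameter at most $\delta=\delta_j$, and a function $\psi$ in it. Apply lemma 1 to $\psi(8\,\cdot)/8$ with $\epsilon=\delta/8$, $\eta=1/32$ and $E=B$. We obtain a set $\Lambda$ of at most $(C/\delta)^{d/2}$ points such that each $x\in3B$ equals $y-v/32$ with $y\in\Lambda$ and $D_\psi(y,v)\le\delta$.

Fix such $x,y,v$, and let $f$ belong to the cell. Subtract from both $f$ and $\psi$ an affine function supporting $\psi$ at $y$. Then $\psi(y)=0$, $0\le\psi\le\delta$ on the segment $[y-v,y+v]$, and $f(y\pm v)-f(y)\le3\delta$. Convexity gives $0\le\psi(x)\le\delta/32$ and $|f(x)-f(y)|\le3\delta/32$. Hence
$$|(f-\psi)(x)-(f-\psi)(y)|\le\delta/8.$$

Divide $[-\delta,\delta]$ into eight equal intervals, and classify $f$ by the intervals containing $(f-\psi)(y)$, $y\in\Lambda$. This splits the cell into at most $8^{|\Lambda|}$ cells of diameter at most $\delta/4+2\delta/8=\delta/2$. Summing the bounds on $|\Lambda|$ over the levels completes the proof. ∎

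### A.4 Learning a Mixture of Codebooks

Reweighting test functions to build one structure that serves them all is the method of Chazelle and Welzl (1989). Running exponential weights along a chain of nets follows Gaillard and Gerchinovitz (2015).

**Lemma 3.** *Let $d,\epsilon,\eta$ be as in theorem 3, and let $U\subset X$. From $m$ independent draws from $\mu$ one can construct maps $y_1,\dots,y_m:X\to X$, each with at most $(C/(\eta\sqrt\epsilon))^d$ values, such that $v_t(x)=(y_t(x)-x)/\eta$ satisfies $|v_t(x)|\le2$ and*
$$\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_{t=1}^m\mathbb E_{x\sim\mu}\big[\mathbf 1_U(x)D_f(x,v_t(x))\big]\le C\epsilon\Big(\mu(U)+\frac{H(\epsilon)}m\Big).$$
*Here $H(\epsilon)=(C_1/\epsilon)^{d/2}$ for an absolute constant $C_1\ge1$.*

**Proof.** Choose $J$ with $\delta_J=\epsilon$. The cells of $\mathcal T_0,\dots,\mathcal T_J$ form a tree, and each $f$ determines a path $\alpha_0(f),\dots,\alpha_J(f)$ in it. Fix a function $f_\alpha$ in each cell $\alpha$. For $|v|\le2$ and $\alpha$ at level $j$, set
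$$I_\alpha(x,v)=\mathbf 1\{x\in U,\ D_{f_\alpha}(x,v)>8\delta_j\},\qquad G_f=\sum_{j=0}^J\delta_jI_{\alpha_j(f)}.$$
For $f\in\alpha$ we have $|D_f-D_{f_\alpha}|\le4\delta_j$. So for $x\in U$, the indicator $I_{\alpha_j(f)}$ is $0$ when $D_f\le4\delta_j$ and is $1$ when $D_f>12\delta_j$. It follows that
$$G_f\le\mathbf 1_UD_f\le24G_f+12\epsilon\mathbf 1_U.\tag{7}$$
For the first inequality, sum a geometric series. For the second, suppose $D_f>12\epsilon$ and take the least $j$ with $D_f>12\delta_j$. Then $j\ge1$ because $D_f\le4$, so $D_f\le24\delta_j$.

Put $b_j=2^{-(J-j)/4}$ and $\tau_j=\delta_j/b_j$. By lemma 2 and $d\ge3$,
$$\sum_{j=0}^J\tau_j\log|\mathcal T_{j+1}|\le\epsilon\Big(\frac C\epsilon\Big)^{d/2}\sum_{k\ge0}2^{k(5/4-d/2)}\le\epsilon H(\epsilon).\tag{8}$$

*The algorithm.* After $t$ rounds let $K_t(\alpha)=\sum_{s\le t}I_\alpha(x_s,v_s(x_s))$. For a leaf define $V_t(\alpha)=\delta_JK_t(\alpha)$. At level $j<J$ define
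$$V_t(\alpha)=\delta_jK_t(\alpha)+\tau_j\log\sum_{\alpha'\text{ child of }\alpha}e^{V_t(\alpha')/\tau_j}.$$
In round $t$, consider the random path from the root that moves from level $j$ to a child $\alpha'$ with probability proportional to $e^{V_{t-1}(\alpha')/\tau_j}$. Let $\psi_t\in\mathcal F$ be the mean of $f_\alpha$ at the leaf of this path. Let $y_t$ be given by lemma 1 for $\psi_t$ and $E=X$. This map depends only on $x_1,\dots,x_{t-1}$.

*Performance on the sample.* Write $\Delta=V_t-V_{t-1}$. Induction from the leaves shows that $0\le\Delta(\alpha)\le2\delta_j$ at level $j$. So for a child $\alpha'$ of such a node, $0\le\Delta(\alpha')/\tau_j\le b_j\le1$. Using $\log w\le w-1$ and $e^w-1\le(1+b_j)w$ on $[0,b_j]$, we get
$$\Delta(\alpha)\le\delta_jI_\alpha(x_t,v_t(x_t))+(1+b_j)\,\mathbb E_{\alpha'}\Delta(\alpha').$$
The product of the factors $1+b_j$ is bounded by an absolute constant. Thus $\Delta(\text{root})$ is at most $C$ times the mean of $G_{f_\alpha}(x_t,v_t(x_t))$ over the random leaf $\alpha$. By (7), linearity of $D_f$ in $f$, and lemma 1,
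$$\Delta(\text{root})\le C\mathbf 1_U(x_t)D_{\psi_t}(x_t,v_t(x_t))\le C\epsilon\mathbf 1_U(x_t).$$
By (8), $V_0(\text{root})\le\epsilon H(\epsilon)$. Also $V_m(\text{root})$ is at least the sum of $\delta_jK_m$ along any path. Therefore
$$\mathbb E\sup_f\sum_j\delta_jK_m(\alpha_j(f))\le C\epsilon m\mu(U)+\epsilon H(\epsilon).\tag{9}$$

*Performance under $\mu$.* Let $\bar K(\alpha)=\sum_{t\le m}\mathbb E_{x\sim\mu}I_\alpha(x,v_t(x))$. A Bernoulli variable $I$ with mean $p$ has $\mathbb Ee^{p/2-I}\le1$. Conditioning on each round in turn gives $\mathbb Ee^{\bar K(\alpha)/2-K_m(\alpha)}\le1$. By Jensen's inequality,
$$\mathbb E\max_{\alpha\in\mathcal T_j}\big(\bar K(\alpha)-2K_m(\alpha)\big)\le2\log|\mathcal T_j|.$$
Multiply by $\delta_j$, sum over $j$, and use (8) and (9). This gives
$$\mathbb E\sup_f\sum_{t=1}^m\mathbb E_{x\sim\mu}G_f(x,v_t(x))\le C\epsilon m\mu(U)+4\epsilon H(\epsilon).$$
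The second inequality in (7) finishes the proof. ∎

### A.5 Proof of Theorem 3

We first show that a few of the $m$ codebooks can stand in for all of them. Subsampling a mixture is the idea behind Newman's theorem (1991). Here convexity makes the number retained independent of both $m$ and the accuracy.

**Lemma 4.** *There is an integer $k\le C^d$ with the following property. Let $v_1,\dots,v_m\in\mathbb R^d$, and draw $t_1,\dots,t_k$ independently and uniformly from $\{1,\dots,m\}$. With probability at least $4/5$, there is a probability vector $p$ such that*
$$\sum_{i=1}^kp_i\,h(v_{t_i}/4)\le\frac1m\sum_{t=1}^mh(v_t)$$
*for every even convex $h:\mathbb R^d\to\mathbb R$ with $h(0)=0$.*

**Proof.** Consider intersections of at most $2(5^d+d)$ halfspaces. By A.1, for a suitable $k\le C^d$, with probability at least $4/5$ the points $v_{t_i}$ meet every such polyhedron that contains $v_t$ for at least half of the indices $t$. Assume this event.

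Given $h$, let $\bar h=\frac1m\sum_th(v_t)$, and let $K$ be the convex hull of the points $\pm v_t$ with $h(v_t)\le2\bar h$. Then $h\le2\bar h$ on $K$. By Markov's inequality, $K$ contains $v_t$ for at least half of the indices.

Within the linear span of $K$, take a $\frac12$-net of $K^\circ$ in the norm whose unit ball is $K^\circ$. The constraints $|\langle u,v\rangle|\le1$, for $u$ in the net, cut out of this span a polyhedron $P\supset K$. A point $v\in P$ has $\|v\|_K\le1+\|v\|_K/2$, so $P\subset2K$. Hence some $v_{t_i}$ lies in $2K$, and
$$h(v_{t_i}/4)\le\tfrac12h(v_{t_i}/2)\le\bar h.$$

As $h$ varies, the vectors $(h(v_{t_i}/4)-\bar h)_{i\le k}$ form a convex cone. We have shown that it misses the open positive orthant. A separating hyperplane has a nonzero, nonnegative normal whose inner product with every point of the cone is at most $0$. Normalizing it gives $p$. ∎

**Proof of the theorem.** Write $\epsilon=4^{-S}$. We define $\hat\phi$ in stages $s=0,\dots,S-1$. Let $U_s$ be the set on which it is still undefined before stage $s$, so $U_0=X$.

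In stage $s$, apply lemma 3 to $U_s$ with parameters $\epsilon_s=4^s\epsilon$ and $\eta/4$, using $m_s=\lceil5^sH(\epsilon_s)\rceil$ fresh samples. Thus $v_t(x)=4(y_t(x)-x)/\eta$. Draw one list $t_1,\dots,t_k$ as in lemma 4. For each $x\in U_s$ at which a vector $p$ as in that lemma exists for $v_1(x),\dots,v_{m_s}(x)$, let $\hat\phi(x)$ output $y_{t_i}(x)$ with probability $p_i$. The other points of $U_s$ form $U_{s+1}$. This step requires no knowledge of $\mu$.

Each point survives a stage with probability at most $1/5$, so $\mathbb E\mu(U_s)\le5^{-s}$. For $x\in U_s\setminus U_{s+1}$ and every $f\in\mathcal F$, the choice $h=D_f(x,\cdot)$ gives
$$\mathbb E_{y\sim\hat\phi(x)}D_f\Big(x,\frac{y-x}\eta\Big)\le\frac1{m_s}\sum_tD_f(x,v_t(x)).$$
By lemma 3, applied conditionally on the earlier stages, these points contribute at most $C\epsilon_s5^{-s}=C\epsilon(4/5)^s$ to $\mathbb E\Gamma_\eta$.

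Finally, send each point of $U_S$ to a nearest point of an $\eta$-net of $X$. This contributes at most $2\cdot5^{-S}\le2\epsilon$. Summing the contributions gives $\mathbb E\Gamma_\eta\le C\epsilon$.

The map has radius $\eta$. Its number of values is at most
$$\Big(\frac3\eta\Big)^d+\sum_{s\ge0}k\,2^{-sd}\Big(\frac C{\eta\sqrt\epsilon}\Big)^d\le\Big(\frac{C_0}{\eta\sqrt\epsilon}\Big)^d.$$
Since $d\ge3$, the number of samples is at most $2H(\epsilon)\sum_{s\ge0}(5/2^d)^s\le(C_0/\sqrt\epsilon)^d$. None are used when $S=0$. ∎

### A.6 Proof of Theorem 4

All problems in this section are instances of example 2, so each is specified by its action set.

**Proof of part 1.** Let $X=A$ consist of $2N$ points at mutual distance at least $r=(2N)^{-1/d}/2$, and let $\mu$ be uniform. A rule $Z\to A$ uses at most $N$ actions. At least half of the points therefore have regret at least $r^\beta/4$. ∎

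**Proof of part 2.** A packing argument is no longer enough. Features that hash the data can be decoded by a rule that knows $\mu$, even where the learner has seen no samples. We prevent this by hiding the scale at which precision is needed. The use of the chain rule below is that of the augmented indexing bound in communication complexity; see Feldman and Xiao (2015).

*The distributions.* Put
$$m=2n,\qquad r=\tfrac12m^{-1/d},\qquad\rho=\frac r{10\sqrt d},\qquad J=\Big\lceil\frac1d\log_2\frac Nn\Big\rceil+3.$$
Choose $a_1,\dots,a_m\in B/2$ at mutual distance at least $r$. Cluster $i$ consists of the $2^{dJ}$ points
$$a_i+\rho u,\qquad u=\sum_{j=1}^J2^{-j}\xi_j,\qquad\xi_j\in\{-1,1\}^d.$$
They lie within $r/10$ of $a_i$. Let $X$ be the union of the clusters.

Independently for each cluster, draw a level $j_i\in\{1,\dots,J\}$ and then a uniform prefix $\xi_1,\dots,\xi_{j_i-1}$. Level $j$ has probability $p_j$ proportional to $2^{j/2}$, so $p_j\ge\frac142^{-(J-j)/2}$. Let $\nu_i$ be uniform on the points of cluster $i$ with the chosen prefix, and put $t_i=\sum_{j<j_i}2^{-j}\xi_j$. The marginal is
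$$\mu=\frac12\operatorname{Unif}(X)+\frac1{2m}\sum_i\nu_i.$$

For a fixed $N$-valued $\phi$, define two kinds of error. Neither depends on the levels and prefixes drawn.

- $e_0$ is the least probability of error in guessing the cluster from $z\sim\phi(x)$, when $x$ is uniform on $X$.
- $e_{ij}$ is the least expected fraction of wrong coordinates in guessing $\xi_j$ from $(z,\xi_1,\dots,\xi_{j-1})$, when $x$ is uniform on cluster $i$.

Put $W_i=\sum_jp_j2^{-j}e_{ij}^2$.

*The coarse problem.* Take $A=\{a_1,\dots,a_m\}$. Choosing the wrong centre has regret at least $(0.9^\beta-0.1^\beta)r^\beta/4$. Since $\mu\ge\frac12\operatorname{Unif}(X)$,
$$q_\beta(\mu,\phi)\ge cr^\beta e_0.\tag{10}$$

*The fine problem.* Take the actions $a_{i,\sigma}=a_i+\rho(t_i+\sigma)$, where $i\le m$ and $\sigma\in\{-1,1\}^d$. Let $x=a_i+\rho u$ lie in the support of $\nu_i$, and put $w=u-t_i$. The vector of signs of $w$ is $\xi_{j_i}$. Actions with index $i$ are within $0.3r$ of $x$, and all others are at distance at least $0.7r$. So the best action is $a_{i,\operatorname{sign}w}$.

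We claim that every action $a_{i',\sigma}$ has regret at least
$$\frac{r^\beta}{200}\,\ell(w,\sigma),\qquad\text{where }\ \ell(w,\sigma)=\frac1d\sum_{l=1}^d|w_l|\,\mathbf 1\{\sigma_l\ne\operatorname{sign}w_l\}\le1.$$
If $i'\ne i$, this follows from $0.7^\beta-0.3^\beta\ge0.19$. If $i'=i$, the squared distance exceeds its minimum by $4\rho^2d\,\ell(w,\sigma)$, and the derivative of $s\mapsto s^{\beta/2}/4$ on $(0,r^2]$ is at least $r^{\beta-2}/8$. This proves the claim. Consequently
$$q_\beta(\mu,\phi)\ge\frac{cr^\beta}m\sum_iR_i,\qquad R_i=\min_{\sigma(\cdot)}\mathbb E_{x\sim\nu_i}\mathbb E_{z\sim\phi(x)}\ell(w,\sigma(z)).\tag{11}$$

Keep $\phi$ fixed, condition on $j_i=j$, and average over the prefix. Then $x$ is uniform on cluster $i$, and the minimizers in $R_i$ form a guess of $\xi_j$ from $z$ and the prefix. At a uniformly chosen coordinate $l$, this guess errs with some probability $e\ge e_{ij}$.

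The variable $2^{j-1}|w_l|$ is uniform on the midpoints of $2^{J-j}$ equal subintervals of $[0,1]$. Its integral over an event of probability $e$ is at least the integral of its quantile function over $[0,e]$, which is at least $e^2/2$. Averaging over the level as well gives
$$\mathbb E R_i\ge W_i\qquad\text{for each fixed }\phi.\tag{12}$$

*No feature map solves both problems.* We show that if $e_0\le1/16$, then
$$W_i\ge c2^{-J}\quad\text{for at least }3m/4\text{ clusters}.\tag{13}$$
An optimal guess of the cluster partitions $Z$ into sets $Z_1,\dots,Z_m$. By Markov's inequality, all but $m/8$ clusters have $\Pr(z\in Z_i\mid i)\ge1/2$, and all but $m/8$ have $|Z_i|\le4N/n$. Fix a cluster with both properties, let $x$ be uniform on it, and measure entropy $\mathsf H$ in bits.

Given the event $z\in Z_i$, no value of $u$ has probability above $2^{1-dJ}$, and $z$ has at most $4N/n$ values. Hence
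$$\mathsf H(u\mid z)\ge\tfrac12\big(dJ-1-\log_2(4N/n)\big)\ge\tfrac12(3d-3)\ge d.$$
The binary entropy of $e$ is at most $2\sqrt e$. The chain rule, Fano's inequality for each coordinate and concavity therefore give
$$\mathsf H(u\mid z)=\sum_j\mathsf H(\xi_j\mid z,\xi_1,\dots,\xi_{j-1})\le2d\sum_j\sqrt{e_{ij}}.$$
Also $e_{ij}^2\le2^jW_i/p_j\le4\cdot2^JW_i\,2^{-(J-j)/2}$. Combining the three inequalities,
$$1\le2\,(4\cdot2^JW_i)^{1/4}\sum_{k\ge0}2^{-k/8},$$
which proves (13).

*Conclusion.* Fix a learner, and condition on its sample and its internal randomness. This fixes $\hat\phi$. At least $m/2$ clusters contain no sample point. The likelihood $\prod_t\mu(x_t)$ does not involve their levels or prefixes, so these retain their prior distribution.

If $e_0>1/16$, then (10) gives $q_\beta(\mu,\hat\phi)\ge cr^\beta$. Otherwise at least $m/4$ unsampled clusters satisfy (13). By (11) and (12), the conditional expectation of $q_\beta(\mu,\hat\phi)$ is then at least $cr^\beta2^{-J}$. In both cases it is at least
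$$cr^\beta2^{-J}\ge c\,n^{-\beta/d}\Big(\frac nN\Big)^{1/d}.$$
The same bound holds for the average over $\mu$ and the sample, and hence for some fixed $\mu$. ∎
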